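\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\Mc}{M^{\mathrm{cov}}}
\newcommand{\Me}{M^{\mathrm{eq}}}
\newcommand{\Mo}{M^{\mathrm{opt}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Thresholds for the Equipartition of Channel Output under Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Xie observed that, at rates above the mutual information and given typical noise, a random codebook makes the typical outputs of a discrete memoryless channel equally likely to first order in the exponent. We determine, within a factor $1+o(1)$, how many random codewords are needed for every typical output to have probability within a factor $1\pm\delta$ of its ensemble average. The result allows any $\delta=\delta_n\in(0,1)$ and any type-based notion of typicality with vanishing tolerance, provided that distinct output letters have distinct posteriors. It gives the largest relative error at each fixed rate above the mutual information, including the leading constant. For fixed $\delta$, slowly shrinking nested typical sets and positive conditional information variance, the thresholds are evaluated explicitly. For fixed $\delta$ we also find the threshold without the assumption of typical noise, apart from an explicit tie case. In that setting, for a class of channels including the binary symmetric channel, we find the asymptotic size of the best constant-composition codebook as well.
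\end{abstract}

\section{Introduction}\label{S:Intro}

When a codebook generated from $p_0(x)$ has rate $R$ above the mutual information $I_0(X;Y)$, a typical output sequence can be reached from many codewords, and their contributions average out. Wu and Xie \cite[Theorem III.1]{WuXie} expressed this as an asymptotic equipartition property (AEP): given typical noise, and with a typicality tolerance tending to zero, every typical output has probability $e^{-nH_0(Y)+o(n)}$. This statement leaves a factor $e^{o(n)}$ undetermined in the probabilities, and it locates the required number of codewords only on the exponential scale. Here we determine both within a factor $1+o(1)$.

Much is known when the output distribution only has to be accurate on average. This is the soft covering problem of Wyner \cite{Wyner} and Han and Verd\'u \cite{HanVerdu}, for which second-order bounds \cite{Cuff}, exact exponents \cite{YagliCuff} and polynomial prefactors \cite{Yassaee} are available. The AEP asks for accuracy at each of exponentially many outputs. For this, the usual tool is a Chernoff bound followed by a union bound, as in \cite{AhlswedeWinter,Bennett}, and it already gives a vanishing relative error above the mutual information. The closest results are those of Yu and Tan \cite{YuTan1,YuTan2} and Yu \cite{Yu}, who prove uniform covering lemmas and determine the optimal rates for R\'enyi divergences of infinite order; see \cite{PathegamaBarg} for binary codes. Uniform bounds for random linear codes appear in \cite{Doron,Lund}. For the pointwise problem these works give sufficient conditions or first-order rates. To our knowledge, the threshold for the number of codewords has not been found before.

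Our main result is that, under typical noise, this threshold is $nH_0(Y)$ divided by the Cram\'er rate function of the contribution of one codeword. We assume that distinct output letters have distinct posteriors. The new part is the converse: slightly below this size, some typical output violates the AEP with probability tending to one. We then evaluate the threshold for nested strongly typical sets, when the conditional information variance is positive. The lower half of the AEP has a threshold whose logarithm contains a term $\frac32\ln n$ and an explicit constant. The full AEP needs a larger codebook, whose size is governed by rare joint types.

We also remove the assumption of typical noise. For some channels the same formula continues to hold. For all others, apart from a tie case, the threshold is an explicit integer multiple of the size at which a single codeword contributes a relative excess of $\delta$. For channels with positive transition probabilities we add a converse for all constant-composition codebooks, and we show that it is attained under a single-letter condition. On the binary symmetric channel with uniform input and crossover probability $0.1$, for example, a random codebook needs asymptotically six times as many words as the best one of the same composition to achieve the same spread of output probabilities.

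Several of our methods are classical. The form of the threshold resembles the Erd\H{o}s--R\'enyi law \cite{ErdosRenyi}, and the problem of merely reaching every output is a structured coupon collector problem \cite{Falgas}. The main converse uses exponential tilting and a truncated second moment. The count of small configurations of codewords follows the method of \cite{GMRSW}. The observation that one codeword forces a rate given by an optimal transport problem is in \cite{YuTan2}.

Section \ref{S:Pre} sets up the model and Section \ref{S:Results} states three theorems, which are proved in Sections \ref{S:AEP}, \ref{S:Explicit} and \ref{S:Peaked}. Section \ref{S:Relay} returns to the relay compression question that motivated \cite{WuXie}.

\section{Preliminaries}\label{S:Pre}

Fix a discrete memoryless channel $(\mathcal{X},p(y|x),\mathcal{Y})$ with finite alphabets and an input distribution $p_0(x)$. Put $p_0(x,y)=p_0(x)p(y|x)$; a subscript $0$ refers to this distribution. We discard letters of probability zero and assume $I_0:=I_0(X;Y)>0$. We also assume that
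\begin{equation}\label{E:reduced}
p_0(\cdot|b)\neq p_0(\cdot|b')\quad\text{for distinct } b,b'\in\mathcal{Y}.
\end{equation}
Bold letters denote sequences of length $n$, on which $p$ and $p_0$ act as products. Logarithms are natural. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\doteq b_n$ if $\ln(a_n/b_n)=o(n)$. A term $O(n^{-\infty})$ is smaller than every power of $1/n$. ``With high probability'' means with probability tending to one. We use the standard estimates for the number and sizes of type classes \cite[Ch.~2]{CK}.

Let $\iota(a,b)=\ln[p(b|a)/p_0(b)]$. For a matrix $\pi$ that vanishes outside the support of $p_0(x,y)$, written $\pi\ll p_0$, put $\iota(\pi)=\sum_{a,b}\pi(a,b)\iota(a,b)$. Let $\Pi$ be the set of distributions $\pi\ll p_0$ with marginals $p_0(x)$ and $p_0(y)$. Then
\begin{equation}\label{E:identity}
I_\pi(X;Y)=\iota(\pi)+D(\pi\|p_0),\qquad \pi\in\Pi .
\end{equation}
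Let $I_\infty=\max_{\pi\in\Pi}\iota(\pi)\geq I_0$, and let $\Pi^*$ be the set of maximizers. We call the channel \emph{flat} if $I_\infty=I_0$ and \emph{peaked} otherwise.

The distribution $p_0$ is in the relative interior of $\Pi$. So for a flat channel, $\iota$ vanishes on every matrix $\pi\ll p_0$ with zero row and column sums. Erasure channels are flat. A channel with all $p(b|a)>0$ is peaked, because $\iota\leq0$ at the product of the marginals, by Jensen's inequality.

\subsection{Strong Typicality}

\begin{definition}
A \emph{typical family} is a sequence of nonempty sets of input sequences, of output sequences, or of pairs, each a union of type classes, whose types are absolutely continuous with respect to the corresponding distribution $p_0$ and converge to it uniformly as $n\to\infty$.
\end{definition}

Fix typical families $\Bn\subseteq\mathcal{X}^n$ and $\An\subseteq\mathcal{Y}^n$, and let $\mu$ be $p_0(\x)$ conditioned on $\Bn$. The random codebook $\mathbf{C}$ consists of $M$ independent words $\X(1),\ldots,\X(M)$ with law $\mu$. If $\Bn$ is one type class, this is the constant-composition ensemble. We consider two kernels $K$.
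\begin{enumerate}
\item \emph{Typical noise:} $K(\cdot|\x)$ is $p(\cdot|\x)$ conditioned on $(\x,\y)\in\Tn$, where $\Tn$ is a typical family of pairs in which every $\x\in\Bn$ occurs.
\item \emph{Unconditioned noise:} $K(\y|\x)=p(\y|\x)$.
\end{enumerate}
The ensemble average of the output distribution is $\bar P(\y)=\sum_\x\mu(\x)K(\y|\x)$. We assume $\bar P>0$ on $\An$, which only excludes outputs that no codebook can produce. A joint type is \emph{admissible} if it is the type of a pair in $\Bn\times\An$ with $K(\y|\x)>0$. Every limit of admissible types lies in $\Pi$.

The sets of \cite{WuXie} fit this framework when their tolerance $\epsilon$ tends to zero. For explicit formulas we use the same input and noise sets, with a smaller tolerance at the output.

\begin{definition}\label{D:standard}
In the \emph{standard model}, $\epsilon=\epsilon_n\to0$ and $n\epsilon^2/\ln n\to\infty$. The set $\Bn$ is defined by the first condition below on the type of $\x$. The set $\Tn$ consists of the pairs whose joint type $\pi\ll p_0$ satisfies both conditions, for all $a,b$:
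\begin{equation}\label{E:standard}
|\pi(a)-p_0(a)|<\frac{\epsilon}{|\mathcal{X}|},\qquad
|\pi(a,b)-\pi(a)p(b|a)|\leq\epsilon\Big(1+\frac{1}{|\mathcal{Y}|}\Big).
\end{equation}
The set $\An$ is any nonempty union of type classes whose types $Q$ satisfy $\sum_b|Q(b)-p_0(b)|\leq\epsilon/|\mathcal{X}|$.
\end{definition}

\subsection{Equipartitioning Codebooks}

For $\x\in\Bn$ and $\y\in\An$ put
\[
L_\y(\x)=\frac{K(\y|\x)}{\bar P(\y)},\qquad \nu_\y(\x)=\mu(\x)L_\y(\x),\qquad \ell_n=\max_{\x,\y}L_\y(\x).
\]
Thus $\E_\mu L_\y=1$, and $\nu_\y$ is the posterior distribution of the input. The law of $L_\y$ under $\mu$ depends only on the type of $\y$. For a codebook $\mathcal{C}=(\x(1),\ldots,\x(M))$, with repetitions allowed and a uniform message, put
\[
Z(\y)=\frac{\Pr(Y^n=\y\,|\,\mathcal{C})}{\bar P(\y)}=\frac1M\sum_{w=1}^M L_\y(\x(w)).
\]
Under unconditioned noise, merging output letters with equal posteriors does not change $Z$. In that case (\ref{E:reduced}) loses no generality, as long as $H_0(Y)$ is computed after merging.

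\begin{definition}
A codebook is \emph{$\delta$-covering} if $Z(\y)\geq1-\delta$ for all $\y\in\An$. It is \emph{$\delta$-equipartitioning} if $|Z(\y)-1|\leq\delta$ for all $\y\in\An$. A sequence $M^*$ is a \emph{sharp threshold} for a property if, for every fixed $\eta\in(0,1)$, the codebook $\mathbf{C}$ has the property with high probability when $M\geq(1+\eta)M^*$, and lacks it with high probability when $M\leq(1-\eta)M^*$.
\end{definition}

The following two lemmas are proved in Appendix \ref{A:types}. When we derive uniform estimates from limits of types, we pass to convergent subsequences without further comment.

\begin{lemma}\label{L:round}
Let $\sigma_n\ll p_0$ be joint $n$-types converging to $\sigma\in\Pi$, and let $\pi\in\Pi$. There are $n$-types $\pi_n\ll p_0$ with the same marginals as $\sigma_n$ such that $\pi_n\to\pi$. If $\iota(\pi)\geq\iota(\sigma)$, they can be chosen with $\iota(\pi_n)\geq\iota(\sigma_n)$.
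\end{lemma}

\begin{lemma}\label{L:basic}
For either kernel, the following hold uniformly over $\y\in\An$ and over $\x$ with $L_\y(\x)>0$. Here $\pi$ is the joint type of $(\x,\y)$.
\begin{enumerate}
\item $\bar P(\y)\doteq e^{-nH_0(Y)}$ and $L_\y(\x)\doteq e^{n\iota(\pi)}$.
\item Under $\nu_\y$, $\frac1n\ln L_\y\to I_0$ in probability.
\item In the standard model, each of $\bar P(\y)/p_0(\y)$, $L_\y(\x)e^{-n\iota(\pi)}$ and $\nu_\y(\x)/p_0(\x|\y)$ is $1+O(n^{-\infty})$. The set $\{\x:(\x,\y)\notin\Tn\}$ has probability $O(n^{-\infty})$ under $p_0(\cdot|\y)$. If $Q$ is the type of $\y$, then $\pi^Q(a,b):=Q(b)p_0(a|b)$ satisfies (\ref{E:standard}) with slack at least $\epsilon/(2|\mathcal{X}|)$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{S:Results}

Define
\[
\Lambda_\y(\theta)=\ln\E_\mu e^{\theta L_\y},\qquad J_\y(s)=\sup_{\theta\in\mathbb{R}}\{\theta s-\Lambda_\y(\theta)\}.
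\]

\begin{theorem}\label{T:main}
Suppose that the noise is typical, or that it is unconditioned and the channel is flat.
\begin{enumerate}
\item For every sequence $\delta=\delta_n\in(0,1)$, the numbers
\[
\Mc=\frac{nH_0(Y)}{\min_{\y\in\An}J_\y(1-\delta)},\qquad
\Me=\frac{nH_0(Y)}{\min_{\y\in\An}\min\{J_\y(1-\delta),J_\y(1+\delta)\}}
\]
are sharp thresholds for being $\delta$-covering and $\delta$-equipartitioning, respectively.
\item Let $M=\lceil e^{nR}\rceil$ with $R>I_0$ fixed, and let $v_n=\max_{\y\in\An}\operatorname{Var}_\mu L_\y$. Then $v_n\doteq e^{nI_0}$ and
\[
\sqrt{\frac{M}{2nH_0(Y)\,v_n}}\;\max_{\y\in\An}\left|\frac{\Pr(Y^n=\y\,|\,\mathbf{C})}{\bar P(\y)}-1\right|\longrightarrow1\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\bar P(\y)\doteq e^{-nH_0(Y)}$, Part 2) contains the conclusion of \cite[Theorem III.1]{WuXie} for random codebooks. We do not use the typical codebooks of \cite{WuXie}. Their definition requires the number of codewords that can reach each typical output to be within $n^3R$ of its mean. For $R>I_0$ and small $\epsilon$, this number is binomial with exponentially large variance, so a random codebook fails that requirement with high probability.
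\end{remark}

For the explicit thresholds, let $m_b$, $V_b$ and $\kappa_b$ be the mean, variance and third central moment of $\iota(X,b)$ when $X$ has law $p_0(\cdot|b)$. Put
\[
I_Q=\sum_bQ(b)m_b,\quad V_Q=\sum_bQ(b)V_b,\quad V=\sum_bp_0(b)V_b,\quad \kappa=\sum_bp_0(b)\kappa_b .
\]
The conditional information variance $V$ is positive exactly when, for some $b$, $p(b|a)$ takes two different positive values. Suppose that this holds. Let $d$ be the largest positive number such that all differences $\iota(a,b)-\iota(a',b)$ of finite values lie in $d\mathbb{Z}$, and let $d=0$ if there is no such number.

Let $U=\ln(U_1/U_2)$, where $U_1$ is exponential with mean one and $U_2$ is independent and uniform on $(0,1)$. Then $\E U=1-\gamma$, where $\gamma$ is Euler's constant. Writing $\{\cdot\}$ for the fractional part, define
\[
g_\omega(u)=u+1-\gamma+d\,\E\Big[\frac12-\Big\{\frac{\omega+u+U}{d}\Big\}\Big],\qquad
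\gamma_d(\omega)=-\ln\sup_{u\in\mathbb{R}}e^{-u}g_\omega(u),
\]
where the expectation term is omitted if $d=0$. Since $\sup_ue^{-u}(u+1-c)=e^{-c}$, we have $\gamma_0\equiv\gamma$. For $d>0$, the function $\gamma_d$ has period $d$ and $|\gamma_d-\gamma|\leq d/2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{theorem}\label{T:explicit}
Consider the standard model with $V>0$, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item For either kernel, being $\delta$-covering has a sharp threshold $\Mc$ given by
\[
\ln\Mc=\max_Q\big[t_Q+\gamma_d(t_Q-s_Q)\big]+\frac32\ln n+\ln\frac{H_0(Y)\sqrt V}{\varphi(z)}+o(1),
\]
where $z=\Phi^{-1}(1-\delta)$ and
\[
t_Q=nI_Q+z\sqrt{nV_Q}+\frac{\kappa(z^2-1)}{6V}.
\]
The maximum is over the types in $\An$, and $s_Q$ is any finite value of $\sum_j\iota(x_j,y_j)$ with $\y$ of type $Q$.
\item Under typical noise, the sharp threshold for being $\delta$-equipartitioning is
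\[
\Me\sim\frac{H_0(Y)}{\delta}\max_{\pi\ \mathrm{admissible}}\frac{e^{n\iota(\pi)}}{D_\pi+1/n},
\qquad D_\pi=\sum_{a,b}\pi(a,b)\ln\frac{\pi(a|b)}{p_0(a|b)} .
\]
In particular, $\Me=\Theta(\ell_n/\epsilon^2)$.
\end{enumerate}
\end{theorem}

For example, if $\An$ is one type class within $O(1/n)$ of $p_0(y)$, then $\ln\Mc=nI_0+z\sqrt{nV}+\frac32\ln n+O(1)$.

The case left out of Theorem \ref{T:main} is a peaked channel with unconditioned noise. For $k\geq1$ let
\[
C_k=\min\big[kH_0(X)-H(X_1,\ldots,X_k)\big],
\]
where the minimum is over the laws of $(X_1,\ldots,X_k,Y)$ under which every $(X_j,Y)$ has a law in $\Pi^*$. Let $k_-$ be the largest $k$ with $C_k<kI_\infty$, and let $k_+$ be the largest $k$ with $C_k\leq kI_\infty$. These integers coincide unless $C_k=kI_\infty$ for some $k$. The \emph{spread} of a codebook is $\max_{\An}Z-\min_{\An}Z$.

\begin{theorem}\label{T:peaked}
Suppose that the channel is peaked and the noise is unconditioned, and fix $\delta,\eta\in(0,1)$. Then $\ell_n\doteq e^{nI_\infty}$ and $1\leq k_-\leq k_+<\infty$.
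\begin{enumerate}
\item With high probability, $\mathbf{C}$ is $\delta$-equipartitioning if $M\geq(1+\eta)k_+\ell_n/\delta$, and is not if $M\leq(1-\eta)k_-\ell_n/\delta$. If $\Bn$ is one type class, the same holds for the property of having spread at most $\delta$.
\item Suppose that $\Bn$ is one type class and all $p(b|a)>0$. Let $\Mo$ be the least size of a codebook with words in $\Bn$ and spread at most $\delta$. Then
\[
(1-o(1))\,\ell_n/\delta\leq\Mo\leq(k_++o(1))\,\ell_n/\delta .
\]
If also $C_2>I_\infty$, then $\Mo\sim\ell_n/\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider additive noise on $\mathbb{Z}_q$ with uniform input. Suppose that the noise has full support and a unique most likely letter, of probability $p_{\max}$. Under the only member of $\Pi^*$, $Y$ is a fixed shift of $X$. Hence $C_k=(k-1)\ln q$ and $I_\infty=\ln(qp_{\max})<C_2$, so $\Mo\sim\ell_n/\delta$. If $\ln q/\ln(1/p_{\max})$ is not an integer, then $k_-$ and $k_+$ both equal its integer part. For $q=2$ and $p_{\max}=0.9$ this is $6$.
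\end{remark}

Theorems \ref{T:main} and \ref{T:explicit} concern random codebooks. We do not determine the size of the best deterministic codebook in their settings.

\section{Sharp Threshold for the AEP of Typical Output Sequences}\label{S:AEP}

Throughout this section the hypothesis of Theorem \ref{T:main} is in force. The proof uses two lemmas. The first finds many outputs that share almost no inputs, and the second shows that one of them attains the deviation allowed by the Chernoff bound. Let $F_\y=\{\x\in\Bn:L_\y(\x)>0\}$.

\begin{lemma}\label{L:overlap}
Uniformly over $\y\in\An$ and the positive values $v$ of $L_\y$,
\begin{equation}\label{E:levels}
v\doteq e^{nI_0},\qquad \mu(L_\y=v)\doteq\mu(F_\y)\doteq e^{-nI_0}.
\end{equation}
For every $h<H_0(Y)$ there is $c>0$ such that, for large $n$, each type class in $\An$ has a subset $\mathcal{S}$ with $|\mathcal{S}|\geq e^{nh}$ and
\begin{equation}\label{E:overlap}
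\mu(F_\y\cap F_{\y'})\leq e^{-n(I_0+c)}\quad\text{for distinct }\y,\y'\in\mathcal{S}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Every limit of admissible types lies in $\Pi_0=\{\pi\in\Pi:\iota(\pi)=I_0\}$. Indeed, under typical noise the limit is $p_0$, and for a flat channel $\Pi_0=\Pi$. Lemma \ref{L:basic} gives $v\doteq e^{nI_0}$, and then $\E_\mu L_\y=1$ gives $\mu(F_\y)\doteq e^{-nI_0}$.

The set $\{L_\y=v\}$ contains a conditional type class whose joint type tends to $p_0$. This is automatic under typical noise. For a flat channel with unconditioned noise it follows from Lemma \ref{L:round}, since admissible types with equal marginals give the same value of $L_\y$. Such a class has $\mu$-probability $\doteq e^{-nI_0}$, which proves (\ref{E:levels}).

For sufficiently small $\alpha>0$, greedy selection in a type class gives at least $e^{nh}$ sequences at pairwise Hamming distance at least $\alpha n$. For two of them, counting the types of $(\x,\y,\y')$ gives
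\[
\mu(F_\y\cap F_{\y'})\leq\exp\Big(-n\min_\tau I_\tau(X;Y,Y')+o(n)\Big).
\]
The minimum is over the compact set of laws $\tau$ with $\tau_{XY},\tau_{XY'}\in\Pi_0$ and $\tau(Y\neq Y')\geq\alpha$. By (\ref{E:identity}),
\[
I_\tau(X;Y,Y')=I_0+D(\tau_{XY}\|p_0)+I_\tau(X;Y'|Y).
\]
If this equals $I_0$, then $\tau(\cdot|b,b')=p_0(\cdot|b)$ whenever $\tau(b,b')>0$. By symmetry it also equals $p_0(\cdot|b')$. Assumption (\ref{E:reduced}) then forces $Y=Y'$, a contradiction. Hence the minimum exceeds $I_0$.
\end{IEEEproof}

\begin{lemma}\label{L:converse}
Fix $0<h_1<H_0(Y)$. Let $T\subseteq\An$ be a type class, let $s=s_n\in(0,2)\setminus\{1\}$, and suppose that $MJ_\y(s)\leq nh_1$ for $\y\in T$. With high probability some $\y\in T$ satisfies
\begin{equation}\label{E:bad}
Z(\y)=0\quad\text{or}\quad(s-1)(Z(\y)-s)>0 .
\end{equation}
If $s<1$ and $f_\y\geq0$ are functions on $\Bn$ with $\max_{\y\in T}\E_\mu f_\y\to0$, one may also require that $\frac1M\sum_wf_\y(\X(w))\leq1$.
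\end{lemma}

\begin{IEEEproof}
Fix $h_1<h_2<h_3<h<H_0(Y)$. For each $\y\in T$ we construct a probability density $r_\y$ with respect to $\mu$ that takes a constant value $r_0$ outside $F_\y$, the same for all $\y\in T$, and satisfies
\begin{equation}\label{E:small}
M\max_\x\,(r_\y(\x)-r_0)^2\leq e^{nI_0+o(n)} .
\end{equation}
Let $P_\y$ be the law of a codebook drawn independently from $r_\y\mu$. Its density is $G_\y=\prod_wr_\y(\X(w))$. We also construct an event $E_\y$, with $P_\y(E_\y)\to1$ uniformly, on which (\ref{E:bad}) holds and $G_\y\leq e^{nh_3}$.

\emph{Case 1: $-M\ln(1-\mu(F_\y))\leq nh_2$.} Take $r_\y=\I(\x\notin F_\y)/(1-\mu(F_\y))$ and $E_\y=\{Z(\y)=0\}$. Then $P_\y(E_\y)=1$ and $G_\y\leq e^{nh_2}$. By (\ref{E:levels}), $r_\y\leq2$ and $M\leq e^{nI_0+o(n)}$, so (\ref{E:small}) holds.

\emph{Case 2: $-M\ln(1-\mu(F_\y))>nh_2$.} Now $M\geq e^{nI_0-o(n)}$. Take $r_\y=e^{\theta L_\y-\Lambda_\y(\theta)}$, where $\theta$ has the sign of $s-1$ and
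\begin{equation}\label{E:tilt}
M\,\E_\mu\psi(r_\y)=nh_2,\qquad\psi(r):=r\ln r-r+1 .
\end{equation}
To see that $\theta$ exists, note that $\E_\mu\psi(r_\y)=D(r_\y\mu\|\mu)$ is continuous in $\theta$ and vanishes at $0$. It tends to $-\ln(1-\mu(F_\y))$ as $\theta\to-\infty$. As $\theta\to+\infty$ its limit is at least $-\ln\mu(F_\y)$, which is larger.

We use two elementary inequalities:
\[
(\sqrt r-1)^2\leq\psi(r),\qquad r(\ln r)^2\leq(2+\max\{\ln r,0\})\,\psi(r).
\]
In the first, the difference is $2\sqrt r\,\psi(\sqrt r)$. For the second, put $r=e^u$. If $u\leq0$, then $\psi(r)=\int_0^{|u|}te^{-t}dt\geq u^2e^u/2$. If $u\geq0$, the difference is $(u-2)e^u+u+2$, which vanishes at $0$ and has derivative $\psi(e^u)\geq0$.

By (\ref{E:levels}), every value of $r_\y$ is taken with probability at least $e^{-nI_0-o(n)}$. So (\ref{E:tilt}) and the first inequality give, at every $\x$,
\[
(\sqrt{r_\y}-1)^2\leq e^{nI_0+o(n)}/M\leq e^{o(n)} .
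\]
Thus $r_\y\leq e^{o(n)}$ and $M(r_\y-1)^2\leq e^{nI_0+o(n)}$. Since $r_0$ is one of the values of $r_\y$, (\ref{E:small}) follows.

Under $P_\y$, the variable $\ln G_\y$ has mean $nh_2$. By the second inequality, its variance is at most $M\E_\mu[r_\y(\ln r_\y)^2]\leq(2+o(n))nh_2=o(n^2)$. Chebyshev's inequality shows that $E_\y=\{nh_1<\ln G_\y\leq nh_3\}$ has $P_\y(E_\y)\to1$. On this event,
\[
M(\theta Z(\y)-\Lambda_\y(\theta))=\ln G_\y>MJ_\y(s)\geq M(\theta s-\Lambda_\y(\theta)).
\]
So $\theta(Z(\y)-s)>0$, which gives (\ref{E:bad}). This completes the construction.

If $s<1$, then $r_\y\leq1/(1-\mu(F_\y))\leq2$ in both cases. By Markov's inequality under $P_\y$, the requirement on $f_\y$ can be included in $E_\y$.

Now take $\mathcal{S}\subseteq T$ from Lemma \ref{L:overlap}. For distinct $\y,\y'\in\mathcal{S}$, the product $(r_\y-r_0)(r_{\y'}-r_0)$ vanishes outside $F_\y\cap F_{\y'}$. By (\ref{E:overlap}) and (\ref{E:small}),
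\[
\E_\mu[r_\y r_{\y'}]=1+\E_\mu[(r_\y-r_0)(r_{\y'}-r_0)]-(1-r_0)^2\leq1+\frac{e^{-cn+o(n)}}{M}.
\]
Hence $\E[G_\y G_{\y'}]\leq1+o(1)$. The variable $N=\sum_{\y\in\mathcal{S}}G_\y\I(E_\y)$ therefore satisfies
\[
\E N=(1-o(1))|\mathcal{S}|,\qquad \E N^2\leq|\mathcal{S}|e^{nh_3}+(1+o(1))|\mathcal{S}|^2=(1+o(1))|\mathcal{S}|^2 .
\]
It follows that $\Pr(N>0)\geq(\E N)^2/\E N^2\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:main}]
Part 1): The Chernoff bound gives
\begin{equation}\label{E:chernoff}
\Pr(Z(\y)<1-\delta)\leq e^{-MJ_\y(1-\delta)},\qquad \Pr(Z(\y)>1+\delta)\leq e^{-MJ_\y(1+\delta)} .
\end{equation}
Since $|\An|\doteq e^{nH_0(Y)}$, each property fails with probability at most $e^{-\eta nH_0(Y)+o(n)}$ when $M$ is at least $1+\eta$ times its threshold. When $M$ is at most $1-\eta$ times the threshold, apply Lemma \ref{L:converse} with $h_1=(1-\eta)H_0(Y)$ to the minimizing type class and the minimizing $s$.

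Part 2): Write $v_\y=\operatorname{Var}_\mu L_\y$. By (\ref{E:levels}), $v_\y\doteq\ell_n\doteq e^{nI_0}$ uniformly. Let $\delta$ be exponentially small. For $|\theta|\leq2\delta/v_\y$ we have $|\theta|\ell_n\to0$, so the density $e^{\theta L_\y-\Lambda_\y(\theta)}$ is uniformly $1+o(1)$. The tilted variance $\Lambda_\y''(\theta)$ is then $(1+o(1))v_\y$, and
\[
\theta(1\pm\delta)-\Lambda_\y(\theta)=\pm\theta\delta-(1+o(1))\theta^2v_\y/2 .
\]
By concavity the global maximum lies in this range of $\theta$. So $J_\y(1\pm\delta)\sim\delta^2/(2v_\y)$ and $\Me\sim2nH_0(Y)v_n/\delta^2$. Apply Part 1) with $\delta=(1\pm\eta)\sqrt{2nH_0(Y)v_n/M}$, which is exponentially small because $R>I_0$.
\end{IEEEproof}

\section{Evaluation of the Thresholds}\label{S:Explicit}

In this section the hypotheses of Theorem \ref{T:explicit} are in force. For $\y\in\An$ of type $Q$, let $S=\sum_j\iota(X_j,y_j)$, where the $X_j$ are independent with laws $p_0(\cdot|y_j)$. Put $\omega=t_Q-s_Q$ and $\beta_n=\varphi(z)/\sqrt{nV}$. The first lemma is a smoothed form of Esseen's expansion \cite{Esseen}, and is proved in Appendix \ref{A:edge}.

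\begin{lemma}\label{L:edge}
Uniformly over $\y\in\An$ and over $u$ in any bounded interval,
\[
\Pr(S-U\leq t_Q+u)=1-\delta+\beta_n\,(g_\omega(u)+o(1)).
\]
\end{lemma}

\begin{lemma}\label{L:lower}
For either kernel and $s=1-\delta+o(n^{-1/2})$, uniformly over $\y\in\An$,
\[
J_\y(s)\sim\beta_n\,e^{-t_Q-\gamma_d(\omega)} .
\]
\end{lemma}

\begin{IEEEproof}
For $x>0$ we have $\Pr(e^U\geq x)=\int_0^1e^{-xv}dv=(1-e^{-x})/x$. Put $\theta=-e^{-t}$. Changing the measure from $\mu$ to $\nu_\y$ gives
\[
1-\E_\mu e^{\theta L_\y}=e^{-t}\,\E_{\nu_\y}\frac{1-\exp(-e^{-t}L_\y)}{e^{-t}L_\y}
=e^{-t}\big[\Pr(S-U\leq t)+O(n^{-\infty})\big].
\]
The last step uses Lemma \ref{L:basic} and the fact that $U$ has a bounded density. For $t=t_Q+u$ with $|u|\leq A$, the number $e^{-t}$ is exponentially small, and Lemma \ref{L:edge} yields
\[
\theta s-\Lambda_\y(\theta)=\beta_ne^{-t_Q}\big(e^{-u}g_\omega(u)+o(1)\big).
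\]
We have $|g_\omega(u)-u-1+\gamma|\leq d/2$. So we can fix $A$, independently of $\omega$, such that $e^{-u}g_\omega(u)$ is less than half of its supremum whenever $|u|\geq A$. That supremum is $e^{-\gamma_d(\omega)}\geq e^{-\gamma-d/2}$. The left side is concave in $\theta$, so for large $n$ its global maximum is attained at some $|u|<A$. The lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:explicit}]
Part 1): Under typical noise, substitute Lemma \ref{L:lower} into Theorem \ref{T:main}. Under unconditioned noise, sufficiency follows from (\ref{E:chernoff}), Lemma \ref{L:lower} and the union bound.

For necessity under unconditioned noise, let $L_\y$ and $Z$ refer to that kernel, and let $L'_\y$ refer to typical noise. By Lemma \ref{L:basic},
\[
L_\y\leq(1+n^{-2})L'_\y+f_\y/n,\qquad f_\y(\x):=nL_\y(\x)\,\I((\x,\y)\notin\Tn),
\]
and $\E_\mu f_\y=O(n^{-\infty})$. Let $M\leq(1-\eta)\Mc$ and $s=1-\delta-2/n$. By Lemma \ref{L:lower}, we may apply Lemma \ref{L:converse} to the typical kernel with $h_1=(1-\eta/2)H_0(Y)$. With high probability it gives an output with $Z(\y)\leq(1+n^{-2})s+1/n<1-\delta$.

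Part 2): Let $\Xi=\max_\pi e^{n\iota(\pi)}/(nD_\pi+1)$, over admissible $\pi$. By Theorem \ref{T:main}, it suffices to prove
\begin{equation}\label{E:goal}
\min_{\y\in\An}\min\{J_\y(1-\delta),J_\y(1+\delta)\}\sim\delta/\Xi .
\end{equation}
Call an admissible type \emph{large} if $e^{n\iota(\pi)}\geq\ell_n/n^2$. Every admissible type is within $O(\epsilon)$ of $p_0$, so $D_\pi\leq D(\pi\|p_0)=O(\epsilon^2)$. We claim that large types have $D_\pi=\Theta(\epsilon^2)$.

Let $Q$ be the output marginal of a large type $\pi$. Since $V>0$, some column of $\iota$ has two different finite entries. Starting from $\pi^Q$, move a small constant multiple of $\epsilon$ of mass from the smaller entry to the larger, and round within columns to an $n$-type. By the slack in Lemma \ref{L:basic}, the result is admissible. This shows that $\ln\ell_n\geq n(I_Q+c\epsilon)$ for a constant $c>0$. Therefore $\iota(\pi)-\iota(\pi^Q)\geq c\epsilon/2$ for large $n$, and Pinsker's inequality applied to $D_\pi=D(\pi\|\pi^Q)$ proves the claim.

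It follows that $\Xi=\Theta(\ell_n/(n\epsilon^2))$, and that the maximum defining $\Xi$ is attained at a large type. On types that are not large, $L_\y/\Xi\to0$ uniformly. For a large type $\pi$ and $\y$ of the matching type, the posterior probability of joint type $\pi$ is
\begin{equation}\label{E:mass}
\nu_\y(\pi)=e^{-nD_\pi+O(\ln n)},\qquad\text{where } nD_\pi/\ln n\to\infty .
\end{equation}

Fix $\eta\in(0,1)$ and take $\theta=\pm(1-\eta)/\Xi$. By (\ref{E:mass}), each large type contributes at most $e^{-\eta nD_\pi/2}$ to $\E_{\nu_\y}e^{|\theta|L_\y}$. There are polynomially many types, so $\E_{\nu_\y}e^{\theta L_\y}\to1$ uniformly. Since $e^x-1\leq xe^x$ for all real $x$,
\[
\Lambda_\y(\theta)\leq\E_\mu[e^{\theta L_\y}-1]\leq\theta\,\E_{\nu_\y}e^{\theta L_\y}=(1+o(1))\theta .
\]
Thus $J_\y(1\pm\delta)\geq(1-\eta)(\delta-o(1))/\Xi$ for all $\y\in\An$.

For the reverse bound, let $\pi$ attain $\Xi$, let $\y$ have the matching type, and let $v$ be the value of $L_\y$ on $\pi$. Put $\theta_1=(1+\eta)/\Xi$. Then $\theta_1=O(n/v)$, which tends to zero. By (\ref{E:mass}), for large $n$,
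\[
\E_\mu e^{\theta_1L_\y}-1\geq\frac{\nu_\y(\pi)}{v}(e^{\theta_1v}-1)\geq\frac{e^{\eta nD_\pi/2}}{v}\geq4\theta_1 .
\]
Hence $\Lambda_\y(\theta_1)\geq2\theta_1$. The concave function $\theta(1+\delta)-\Lambda_\y(\theta)$ vanishes at $0$ and is negative at $\theta_1$, so it is negative beyond $\theta_1$. For $\theta\leq\theta_1$ it is at most $\delta\theta_1$, because $\Lambda_\y(\theta)\geq\theta$. So $J_\y(1+\delta)\leq(1+\eta)\delta/\Xi$. Letting $\eta\to0$ proves (\ref{E:goal}).
\end{IEEEproof}

\section{Proof of Theorem \ref{T:peaked}}\label{S:Peaked}

Call $\y\in\An$ a \emph{peak} of $\x\in\Bn$ if $L_\y(\x)=\ell_n$. Among types with given marginals, $L_\y(\x)$ is proportional to $e^{n\iota(\pi)}$. Applying Lemma \ref{L:round} to types that attain $\ell_n$, we see that every $\pi\in\Pi^*$ is a limit of types that attain $\ell_n$. In particular, $\ell_n\doteq e^{nI_\infty}$.

Since $C_1=0$, we have $k_-\geq1$. Since the channel is peaked, $\Delta:=\min_{\pi\in\Pi^*}D(\pi\|p_0)>0$. The bound $H(X_1,\ldots,X_k)\leq H(Y)+\sum_jH(X_j|Y)$ and (\ref{E:identity}) give $C_k\geq k(I_\infty+\Delta)-H_0(Y)$. So $k_+\leq H_0(Y)/\Delta$.

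\subsection{Random Codebooks}

First suppose $M\geq\ell_n/3$. Call $\x$ \emph{heavy} for $\y$ if $L_\y(\x)>M/n^2$, and \emph{light} otherwise. Let $Z^\circ(\y)$ be the contribution of the light codewords to $Z(\y)$. It is a sum of independent terms in $[0,n^{-2}]$. Its mean is $\nu_\y(L_\y\leq M/n^2)$, which tends to one uniformly by Lemma \ref{L:basic}, because $I_\infty>I_0$. By the Chernoff bound, $Z^\circ(\y)$ differs from its mean by more than $n^{-1/4}$ with probability at most $2e^{-n^{3/2}/3}$. So, with high probability,
\begin{equation}\label{E:light}
\max_{\y\in\An}|Z^\circ(\y)-1|=o(1).
\end{equation}

If $M\geq n^2\ell_n$, no word is heavy. Otherwise $M\doteq e^{nI_\infty}$, and all limits of types of heavy pairs lie in $\Pi^*$. Counting joint types gives, for each fixed $k$,
\begin{equation}\label{E:tuples}
\Pr(\X(1),\ldots,\X(k)\text{ are all heavy for some common }\y\in\An)\leq e^{-nC_k+o(n)} .
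\end{equation}
For $k=k_++1$, the product of this bound and $M^k$ tends to zero. So with high probability no output has more than $k_+$ heavy codewords, and
\begin{equation}\label{E:upper}
1-o(1)\leq Z(\y)\leq1+k_+\ell_n/M+o(1)\quad\text{for all }\y\in\An .
\end{equation}
This proves sufficiency in Part 1) for both properties, and the general upper bound in Part 2).

For necessity, let $k=k_-$ and $\ell_n/3\leq M\leq(1-\eta)k\ell_n/\delta$. We show that with high probability some $k$ codewords have a common peak. Then (\ref{E:light}) gives $\max Z\geq1+k\ell_n/M-o(1)>1+\delta$.

Let $\tau$ attain $C_k$. As $\Pi^*$ is convex and entropy is concave, we may take $\tau$ symmetric in $X_1,\ldots,X_k$. Let $\pi\in\Pi^*$ be the law of $(X_j,Y)$, and choose types $\pi_n\to\pi$ that attain $\ell_n$. Take sequences $(\x_1,\ldots,\x_k,\y)$ whose joint type tends to $\tau$. By changing $o(n)$ letters of $\y$, and then of each $\x_j$, we can give every pair $(\x_j,\y)$ the type $\pi_n$. Let $\tau_n$ be the resulting type of $(\x_1,\ldots,\x_k)$. By permuting coordinates, every $k$-tuple of type $\tau_n$ has a common peak.

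Take $k$ disjoint groups of $M'=\lfloor M/k\rfloor$ codewords. Let $N$ count the tuples of type $\tau_n$ whose $j$th word comes from the $j$th group. For nonempty $B\subseteq[k]=\{1,\ldots,k\}$, let $q_B$ be the probability that $|B|$ independent codewords have the $B$-marginal of $\tau_n$ as their type. By symmetry of $\tau$, the entropies $H_\tau(X_j|X_1,\ldots,X_{j-1})$ are nonincreasing in $j$, so $H_\tau(X_B)/|B|\geq H_\tau(X_{[k]})/k$. Therefore
\[
(M')^{|B|}q_B\geq\exp\big(n|B|(I_\infty-C_k/k)-o(n)\big)\to\infty .
\]
Two tuples that share exactly the indices in $B$ both have type $\tau_n$ with probability $q_{[k]}^2/q_B$. Hence
\[
\frac{\operatorname{Var}N}{(\E N)^2}\leq\sum_{B\neq\emptyset}\frac{1}{(M')^{|B|}q_B}\to0,
\]
and $N>0$ with high probability.

It remains to consider $M<\ell_n/3$. The words that have a peak include a type class of $\Bn$, which has $\mu$-probability $e^{-o(n)}$. If $M\geq e^{nI_0/2}$, such a word occurs with high probability, and then $\max Z>3$. If $M<e^{nI_0/2}$, fix $\y\in\An$. By Markov's inequality, with high probability no codeword has $L_\y>e^{2nI_0/3}$. The other codewords contribute $\nu_\y(L_\y\leq e^{2nI_0/3})=o(1)$ to the mean of $Z(\y)$. So $Z(\y)\to0$ in probability. In both cases equipartition fails.

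Finally, if $\Bn$ is one type class, all its words give the same probability to any given output type class. So, for every codebook, $Z$ has average one on each type class of $\An$. A codebook of spread at most $\delta$ is then $\delta$-equipartitioning, which completes the proof of Part 1).

\subsection{Arbitrary Codebooks}

Assume the hypotheses of Part 2), and take any codebook of spread at most $\delta$. By the last paragraph, $Z\leq2$ on $\An$. Since $\Bn$ is one type class, $\x(1)$ has a peak $\y$. Put $a_w=L_\y(\x(w))/M$, so that $a_1=\ell_n/M$ and $\sum_wa_w=Z(\y)\leq2$. We move away from the peak in a way that removes $a_1$ while hardly increasing the sum of the other terms.

Exchanging the letters of $\y$ in positions $j$ and $j'$ preserves its type and multiplies $a_w$ by
\[
\rho_w(j,j')=\frac{p(y_{j'}|x_j(w))\,p(y_j|x_{j'}(w))}{p(y_j|x_j(w))\,p(y_{j'}|x_{j'}(w))}\in[c,1/c],
\]
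where $c>0$ depends only on the channel. Let $\lambda_w$ be the mean of $\rho_w$ for independent uniform $j,j'$. Since $\y$ is a peak, $\rho_1\leq1$. If $\sigma_n$ is the type of $(\x(1),\y)$ and $\sigma_n'$ is the product of its marginals, then
\[
\E\ln\rho_1=2\iota(\sigma_n')-2\iota(\sigma_n)\leq-2I_\infty+o(1).
\]
As $1-\rho\geq-c\ln\rho$ on $[c,1]$, we obtain $\lambda_1\leq1-cI_\infty$ for large $n$.

For a fixed integer $t\geq1$, obtain $\y_t$ from $\y$ by exchanging $t$ uniformly chosen disjoint pairs of positions. The factors $\rho_w$ of disjoint pairs multiply, and $t$ independent pairs use $2t$ distinct positions with probability $1-O(t^2/n)$. Hence
\[
\E Z(\y_t)=a_1\lambda_1^t+f(t)+o(1),\qquad f(t):=\sum_{w\geq2}a_w\lambda_w^t,
\]
uniformly over the codebook. The same formula at $t^2$ shows that $f(t^2)\leq2+o(1)$. Since $f$ is nonnegative and convex,
\[
f(t)\leq f(0)+f(t^2)/t\leq Z(\y)-a_1+2/t+o(1).
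\]
But $Z(\y_t)\geq Z(\y)-\delta$ always. Therefore
\[
\ell_n/M=a_1\leq\delta+2(1-cI_\infty)^t+2/t+o(1).
\]
Letting $n\to\infty$ and then $t\to\infty$ gives $\Mo\geq(1-o(1))\ell_n/\delta$.

\subsection{Expurgated Codebooks}

Suppose in addition that $C_2>I_\infty$, and draw $M=\lceil(1+\eta)\ell_n/\delta\rceil$ random codewords. Say that two words \emph{conflict} if both are heavy for a common output, and let $\mathcal{N}(\x)$ be the set of words in conflict with $\x$. By symmetry, $\alpha=\mu(\mathcal{N}(\x))$ does not depend on $\x\in\Bn$. By (\ref{E:tuples}), $M\alpha$ is exponentially small.

Delete each codeword that conflicts with an earlier one, whether or not the earlier one is deleted. The expected fraction deleted is at most $M\alpha$, and each output retains at most one heavy codeword. We must check that the light contribution survives at every output.

For adapted variables $\xi_w\in[0,n^{-2}]$, the inequality $e^x\leq1+2x$ on $[0,1]$ shows that $\exp(n^2\sum_w(\xi_w-2\E[\xi_w|\text{past}]))$ has mean at most one. Thus
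\begin{equation}\label{E:mart}
\Pr\Big(\sum_w\xi_w>2\sum_w\E[\xi_w|\text{past}]+n^{-1/2}\Big)\leq e^{-n^{3/2}} .
\end{equation}
First take $\xi_w=\nu_\y(\mathcal{N}(\X(w)))$. This is at most $\ell_n\alpha\leq n^{-2}$, and its mean is $\alpha$ because conflict is a symmetric relation. So with high probability $\sum_w\nu_\y(\mathcal{N}(\X(w)))\leq2n^{-1/2}$ for all $\y\in\An$.

Next take $\xi_w=L_\y(\X(w))/M$ if $\X(w)$ is deleted and light for $\y$, and $\xi_w=0$ otherwise. Its conditional mean is at most $\frac1M\sum_{w'<w}\nu_\y(\mathcal{N}(\X(w')))$. By (\ref{E:mart}), with high probability the deleted light contribution is at most $5n^{-1/2}$ at every output.

Together with (\ref{E:light}), this shows that the remaining codebook satisfies $1-o(1)\leq Z\leq1+\ell_n/M+o(1)$ on $\An$. Its spread is below $\delta$ for large $n$. As $\eta$ is arbitrary, $\Mo\sim\ell_n/\delta$, and Theorem \ref{T:peaked} is proved.

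\section{Compression of the Relay's Observation}\label{S:Relay}

Wu and Xie \cite{WuXie} asked whether a relay can compress its observation better by using the source's codebook, and compared the lossless compression rates with and without it. Equipartition within a factor $1\pm\delta$ allows a comparison of the losses themselves, however small they are.

Consider any finite class of compression schemes, such as all encoder and decoder pairs with a given number of indices. Let scheme $f$ incur a loss $\lambda_f(\y)\geq0$, counted only for $\y\in\An$. The loss may be an error indicator, a distortion or a description length.

\begin{theorem}\label{T:relay}
Let $f^*$ minimize the expected loss under $\bar P$, so that $f^*$ does not depend on the codebook. For every $\delta$-equipartitioning codebook $\mathcal{C}$ with $\delta<1$,
\[
\E[\lambda_{f^*}(Y^n)\,|\,\mathcal{C}]\leq\frac{1+\delta}{1-\delta}\,\min_f\E[\lambda_f(Y^n)\,|\,\mathcal{C}] .
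\]
\end{theorem}

\begin{IEEEproof}
For any $f$, the left side is at most $(1+\delta)\E_{\bar P}\lambda_{f^*}\leq(1+\delta)\E_{\bar P}\lambda_f$, and $(1-\delta)\E_{\bar P}\lambda_f\leq\E[\lambda_f(Y^n)|\mathcal{C}]$.
\end{IEEEproof}

By Theorem \ref{T:main}, under typical noise and at a fixed rate $R>I_0$, with high probability knowledge of the random codebook improves any such loss by a factor of at most $1+e^{-n(R-I_0)/2+o(n)}$.

\appendices
\section{Proofs of Lemmas \ref{L:round} and \ref{L:basic}}\label{A:types}

\begin{IEEEproof}[Proof of Lemma \ref{L:round}]
Choose $\lambda_n\in[0,1]$ with $\lambda_n\to1$ and $\sigma_n\geq\lambda_n\sigma$ entrywise. Put $\tilde\pi_n=\sigma_n+\lambda_n(\pi-\sigma)$. This is a distribution with the marginals of $\sigma_n$, it satisfies $\tilde\pi_n\ll p_0$, and it tends to $\pi$. If $\iota(\pi)\geq\iota(\sigma)$, then $\iota(\tilde\pi_n)\geq\iota(\sigma_n)$.

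Consider the polytope of matrices that have the row and column sums of $n\tilde\pi_n$ and whose entries lie between the floors and ceilings of its entries. Its vertices are integer matrices, because the incidence matrix of a bipartite graph is totally unimodular \cite[Ch.~19]{Schrijver}. Let $n\pi_n$ be a vertex that maximizes $\iota$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{L:basic}]
Part 1): The normalizing constants of $\mu$ and $K$ are $e^{-o(n)}$, since each conditioning event contains a type class, or conditional type class, whose type tends to $p_0$. So $\mu(\x)K(\y|\x)\doteq p_0(\x,\y)$ wherever the left side is positive. Summing over $\x$ gives $\bar P(\y)\leq e^{-nH_0(Y)+o(n)}$. For the lower bound, sum over one admissible joint type that has the output marginal of $\y$ and tends to $p_0$. Such a type exists because $\bar P(\y)>0$: directly under typical noise, and by Lemma \ref{L:round} under unconditioned noise. The estimate for $L_\y$ follows.

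Part 2): By Part 1), $\nu_\y\leq e^{o(n)}p_0(\cdot|\y)$. Under $p_0(\cdot|\y)$, the quantity $\iota(\pi)$ is an average of $n$ independent bounded variables, with mean $I_0+o(1)$. By Hoeffding's inequality, a fixed deviation from $I_0$ has exponentially small probability.

Part 3): The total variation distance between $\pi^Q$ and $p_0(x,y)$ is at most $\epsilon/(2|\mathcal{X}|)$. So at $\pi^Q$ the two left sides of (\ref{E:standard}) are at most $\epsilon/(2|\mathcal{X}|)$ and $\epsilon/|\mathcal{X}|$, which gives the stated slack. Under $p_0(\cdot|\y)$ the joint type has mean $\pi^Q$. By Hoeffding's inequality it violates (\ref{E:standard}) with probability $O(e^{-cn\epsilon^2})=O(n^{-\infty})$, for a constant $c>0$. The same inequality shows that the normalizing constants of $\mu$ and $K$ are $1-O(n^{-\infty})$. Summing over $\x$ gives the estimate for $\bar P(\y)$, and those for $L_\y$ and $\nu_\y$ follow from their definitions.
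\end{IEEEproof}

\section{Proof of Lemma \ref{L:edge}}\label{A:edge}

The characteristic function of $S$ is $\chi(\xi)=\prod_b\chi_b(\xi)^{nQ(b)}$, where $\chi_b$ is that of $\iota(X,b)$ under $p_0(\cdot|b)$. The characteristic function of $U$ is $\chi_U(\xi)=\Gamma(1+\ii\xi)/(1-\ii\xi)$, which decays exponentially. Put $t=t_Q+u$. Fourier inversion gives
\begin{equation}\label{E:inversion}
\Pr(S-U\leq t)=\frac12-\frac1{2\pi}\,\mathrm{p.v.}\!\int e^{-\ii\xi t}\chi(\xi)\chi_U(-\xi)\frac{d\xi}{\ii\xi}.
\end{equation}
The estimates below are uniform, because $Q\to p_0(y)$ uniformly and $u$ is bounded.

Since $V>0$, there are $b$ and constants $c,c'>0$ with $|\chi_b(\xi)|^2\leq1-c(1-\cos c'\xi)$. So the integral of $|\chi|$ over any interval of length one is $O(n^{-1/2})$. The range $|\xi|>A$ therefore contributes at most $\varepsilon_An^{-1/2}$ to (\ref{E:inversion}), where $\varepsilon_A\to0$ as $A\to\infty$.

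All $|\chi_b|$ equal one only at $0$ if $d=0$, and only at the points $\xi_k=2\pi k/d$ if $d>0$. Choose $A$ different from these points. In $[-A,A]$, outside small fixed neighborhoods of them, $\chi$ is exponentially small.

Near $0$, put $\xi=\zeta/\sqrt{nV_Q}$. Taylor expansion of $\ln\chi_b$ and $\chi_U$ gives
\[
e^{-\ii\xi nI_Q}\chi(\xi)\chi_U(-\xi)=e^{-\zeta^2/2}\Big[1+\frac{\kappa(\ii\zeta)^3}{6V^{3/2}\sqrt n}-\frac{\ii\zeta\,\E U}{\sqrt{nV}}\Big]+o(n^{-1/2})\,|\zeta|e^{-\zeta^2/4}.
\]
With $x=(t-nI_Q)/\sqrt{nV_Q}$, this neighborhood and the constant $\frac12$ together contribute
\[
\Phi(x)+\frac{\varphi(x)}{\sqrt{nV}}\Big[\E U-\frac{\kappa(x^2-1)}{6V}\Big]+o(n^{-1/2})
=1-\delta+\beta_n(u+1-\gamma)+o(n^{-1/2}),
\]
by the definition of $t_Q$. Letting $n\to\infty$ and then $A\to\infty$ settles the case $d=0$.

If $d>0$, then $S\in s_Q+d\mathbb{Z}$, so $\chi(\xi_k+\xi)=e^{\ii\xi_ks_Q}\chi(\xi)$. By the same substitution and dominated convergence, the neighborhood of $\xi_k$, for $k\neq0$, contributes
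\[
-\beta_n\,\frac{e^{-\ii\xi_k(t-s_Q)}\chi_U(-\xi_k)}{\ii\xi_k}+o(n^{-1/2}).
\]
Pair $k$ with $-k$, note that $t-s_Q=\omega+u$, and let $n\to\infty$ and then $A\to\infty$. These terms add
\[
\beta_n\,d\sum_{k\geq1}\E\,\frac{\sin(2\pi k(\omega+u+U)/d)}{\pi k}
=\beta_n\,d\,\E\Big[\frac12-\Big\{\frac{\omega+u+U}{d}\Big\}\Big]
\]
to the expansion. The equality holds because the Fourier series of $\frac12-\{x\}$ has bounded partial sums and $U$ has a density. This proves the lemma.

\end{document}
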